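# A Short Proof of a Corrected Oracle Theorem for Additive Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

We report three results on the two-step estimator of Kim, Linton, and Hengartner (1999). First, we give a short proof that, at an interior point, it differs from the oracle estimator by an average of the pilot bias and a negligible remainder. We assume their smoothness conditions, a kernel that keeps positive mass at the boundary, and an undersmoothing pilot bandwidth $g$ with $ng^d/\log n\to\infty$, where $d$ is the number of covariates. The proof bounds the effect of moving one observation and applies the Efron–Stein inequality. Second, we show that their oracle theorem is false as printed, and give conditions under which its conclusion holds. Third, we show that if the density ratio in the pilot is estimated from counts, the conclusion holds for every such $g$. This covers all $d\le 2q$, where $q$ is the number of derivatives.

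**Key Words:** Backfitting; Efron–Stein inequality; Marginal integration; Stability.

## 1. INTRODUCTION

Additive models relate a response to several covariates without the full cost of multivariate smoothing. We observe independent copies $(X_i,Y_i)$ of $(X,Y)$, where $X_i=(X_{1i},\dots,X_{di})$ has density $p$ on a box $\mathcal S$, $d\ge2$, and

$$m(x)=E(Y\mid X=x)=c+\sum_{\ell=1}^d m_\ell(x_\ell),\qquad E\,m_\ell(X_{\ell i})=0. \tag{1.1}$$

If $m$ has $q$ derivatives, each component can be estimated at the univariate rate $n^{-q/(2q+1)}$ (Stone 1985). A more demanding benchmark is the *oracle* estimator, the smoother one would use if the other components were known. Linton (1997) proposed to match it by taking one backfitting step from the marginal integration estimator of Linton and Nielsen (1995). Kim, Linton, and Hengartner (1999), henceforth KLH, substituted a much cheaper pilot.

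Let $h=a_0n^{-1/(2q+1)}$, $a_0>0$, be the second-step bandwidth, let $g$ be the pilot bandwidth (their $h_o$), and put $\mathcal X^n=(X_1,\dots,X_n)$. The main result of KLH, their Theorem 2, asserts that if $g=o(h)$ and $d\le2q+1$, then for every $\epsilon>0$,

$$\Pr\left[n^{q/(2q+1)}\left|\widehat m_j^{\text{2-step}}(x_0)-\widehat m_j^{\text{oracle}}(x_0)\right|>\epsilon\ \Big|\ \mathcal X^n\right]\to0\quad\text{almost surely.} \tag{1.2}$$

Oracle results for other estimators were obtained by Mammen, Linton, and Nielsen (1999), Horowitz and Mammen (2004), and Horowitz, Klemelä, and Mammen (2006). For this estimator the only argument we know is the original one, and it has two drawbacks.

The first is its length. It needs a three-term expansion of the pilot, an equivalent-kernel lemma, and the variance of a double sum split into five index patterns. It also replaces estimated densities by their means without proof. That step is substantial: for the simpler statistic $n^{-1}\sum_i\varphi(X_i)/\widehat p(X_i)$, Delyon and Portier (2016) use a six-term decomposition involving degenerate $U$-statistics. The second drawback is that the statement is false as printed. It has no lower bound on $g$, and it trims too little of the boundary.

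In this article we assume

$$g/h\to0,\qquad ng^d/\log n\to\infty. \tag{1.3}$$

The second requirement is the usual condition for uniform consistency of $\widehat p$, which KLH invoke in their proof. Under (1.3) and a mild condition on the kernel, we prove that (1.2) holds *if and only if* an average of the pilot bias is $o(h^q)$ almost surely. The argument thus covers every case of the published claim in this range that is true. A separate calculation bounds the bias. For the original pilot with doubled trimming it gives admissible bandwidths when $d=2$, and a counterexample shows that there may be none satisfying (1.3) when $d=3$. With a different estimate of the density ratio, every bandwidth satisfying (1.3) is admissible.

We never expand the random part of the pilot. We only count how many of its terms change when one observation moves. The use of such replace-one stability to control a fitted function at its own sample points comes from learning theory (Bousquet and Elisseeff 2002). The closest work is Chen, Syrgkanis, and Austern (2022), who use it in place of sample splitting in semiparametric estimation. We combine a localized stability bound with the moment form of the Efron–Stein inequality (Boucheron, Bousquet, Lugosi, and Massart 2005), which also gives the almost sure convergence.

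Section 2 describes the pilot and its bias, Section 3 states the oracle theorem, and Section 4 gives the counterexamples. Conditions and proofs are collected in the Appendix.

## 2. THE PILOT ESTIMATOR AND ITS BIAS

Write $k_g(u)=k(u/g)/g$ for a kernel $k$ of order $q$. Let $p_{-\ell}$ be the density of the covariates other than the $\ell$th. The pilot estimator of $\gamma_\ell=c+m_\ell$ is

$$\widehat\gamma_\ell(t)=\frac1n\sum_{r=1}^n k_g(t-X_{\ell r})\,\widehat w_\ell(X_r)\,Y_r, \tag{2.1}$$

where $\widehat w_\ell$ estimates the instrument $w_\ell(x)=p_{-\ell}(x_{-\ell})/p(x)$. One proof will cover three choices.

**The kernel instrument** is the choice of KLH. It is $\widehat p_{-\ell}/\widehat p$, where both density estimates use products of $k_g$. For this choice only, we assume

$$\int_{-s}^1k(u)\,du>0\qquad(0\le s\le1). \tag{2.2}$$

This is automatic if $k\ge0$. Without it, $E\widehat p$ is not bounded away from zero on $\mathcal S$.

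**The boundary-corrected instrument** is the same ratio with boundary kernels (Gasser, Müller, and Mammitzsch 1985). In any coordinate in which $x$ is within $g$ of an endpoint, $k$ is replaced by a fixed bounded kernel of order $q$ supported on the inward-pointing unit interval.

**The count instrument** is defined as follows. Let $Q_\delta(x)$ be the closed cube of side $\delta$ with a vertex at $x$, extending in each coordinate toward the farther endpoint of $\mathcal S$ (upward in case of a tie). Let $T_\delta(x)$ be the tube obtained by dropping the restriction on coordinate $\ell$. Put

$$R_\delta(x)=\delta\,\frac{\#\{i:X_i\in T_\delta(x)\}}{\#\{i:X_i\in Q_\delta(x)\}},\qquad \widehat w_\ell=\sum_{a=1}^q(-1)^{a-1}\binom qa R_{ag/q}. \tag{2.3}$$

So that expectations exist, we replace every density estimate appearing in a denominator by its maximum with a small constant $\eta>0$, fixed in the Appendix. Almost surely this leaves (2.1) unchanged for all large $n$. With this convention, define

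$$b_\ell(t)=E\widehat\gamma_\ell(t)-\gamma_\ell(t),\qquad \lambda=(ng^d)^{-1}.$$

**Theorem 1.** *Assume A1–A4 of the Appendix and (1.3). The following bounds hold uniformly over points $t$ in the range of the $\ell$th covariate at distance at least $\tau g$ from its endpoints.*

*(a) For the kernel instrument, with (2.2) and $\tau=2$: $\ b_\ell(t)=O(g^2+\lambda)$.*

*(b) For the boundary-corrected instrument, with $\tau=1$: $\ b_\ell(t)=O(g^q+\lambda)$.*

*(c) For the count instrument, with $\tau=1$: $\ b_\ell(t)=O(g^q)$.*

### 2.1 REMARKS

1. The term $\lambda$ is missing from the analysis of KLH. Biases of this order are familiar for nonlinear functionals of kernel estimates; see Delyon and Portier (2016) and Cattaneo and Jansson (2018).

2. The count instrument avoids this term because of a classical formula for the inverse moment of a binomial variable (Chao and Strawderman 1972). The sum in (2.3) is Richardson extrapolation, used for density estimates by Schucany and Sommers (1977). Related density ratio estimates based on neighbor counts appear in Noshad, Moon, Sekeh, and Hero (2017) and Lin, Ding, and Han (2023).

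## 3. THE ORACLE PROPERTY OF THE TWO-STEP ESTIMATOR

Fix $j$, a point $x_0$ in the range of the $j$th covariate, and $\tau\in\{1,2\}$. Let $I_i$ indicate that $X_i$ is at distance at least $\tau g$ from the boundary of $\mathcal S$. KLH take $\tau=1$. Let $z_i$ be the column vector with entries $\{(X_{ji}-x_0)/h\}^a$, $0\le a<q$. The trimmed local polynomial smoother has weights

$$W_i=\frac1n(1,0,\dots,0)M^{-1}z_i\,k_h(X_{ji}-x_0)I_i,\qquad M=\frac1n\sum_{i=1}^n z_iz_i^Tk_h(X_{ji}-x_0)I_i. \tag{3.1}$$

Define $W_i^o$ and $M^o$ in the same way without $I_i$, and put $\varepsilon_i=Y_i-m(X_i)$. The two estimators are

$$\begin{aligned}
\widehat m_j^{\text{oracle}}(x_0)&=\sum_iW_i^o\{m_j(X_{ji})+\varepsilon_i\},\\
\widehat m_j^{\text{2-step}}(x_0)&=\sum_iW_i\Big\{Y_i-\sum_{\ell\ne j}\widehat\gamma_\ell(X_{\ell i})+(d-2)\overline Y\Big\}.
\end{aligned}$$

KLH print $d-1$ in place of $d-2$. That version estimates $c+m_j$, and we treat it as a misprint. The averaged pilot bias is

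$$\beta_n=\sum_{\ell\ne j}\sum_{i=1}^nW_i\,b_\ell(X_{\ell i}).$$

**Theorem 2.** *Assume A1–A4 and (1.3), and let $x_0$ be an interior point. Use any of the three instruments, with (2.2) in the case of the kernel instrument. Then*

$$h^{-2q}\,E\left[\left\{\widehat m_j^{\text{2-step}}(x_0)-\widehat m_j^{\text{oracle}}(x_0)+\beta_n\right\}^2\ \Big|\ \mathcal X^n\right]\to0\quad\text{almost surely.} \tag{3.2}$$

*Hence (1.2) holds if and only if $\beta_n=o(h^q)$ almost surely. In particular, it holds*

*(a) for the kernel instrument, if $\tau=2$ and $g^2+\lambda=o(h^q)$;*

*(b) for the boundary-corrected instrument, if $\lambda=o(h^q)$;*

*(c) for the count instrument, with no further condition.*

The idea is as follows. Moving one design point changes the noise-free pilot by $O\{1/(ng)\}$ on two intervals of length $4g$, and by $O(1/n)$ elsewhere. The second step smooths in a different coordinate, so it gives those intervals total weight $O(g)$. Each observation therefore has influence $O(1/n)$ on the smoothed pilot error, as it would on a sample mean. The resulting fluctuation has order $n^{-1/2}=o(h^q)$.

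### 3.1 REMARKS

1. Suitable bandwidths exist in case (a) exactly when $d=2$, in case (b) when $d\le q$, and in case (c) when $d\le2q$. For $d=q=2$, the range in (a) is $n^{-3/10}\ll g\ll n^{-1/5}$. For $q>2$ the upper bound on $g$ in (a) is stronger than $g=o(h)$, and we do not claim that it is necessary.

2. The position of $x_0$ matters only for the invertibility of the limit of $M^o$. The theorem therefore also holds at an endpoint if the matrix with entries $\int_0^1u^{a+b}k(u)\,du$, $0\le a,b<q$, is nonsingular. This is so whenever $k\ge0$.

## 4. COUNTEREXAMPLES TO THE PUBLISHED STATEMENT

Take $q=2$, $k(u)=(1-|u|)_+$, and $x_0=1/2$. Let $X$ be uniform on $[0,1]^d$, and let $Y=1+\varepsilon$ with $\varepsilon$ standard normal and independent of $X$. For $2\le d\le5$ this model meets all the conditions of KLH.

**Theorem 3.** *In this model, with the kernel instrument and $g=o(h)$, property (1.2) fails in each of the following cases.*

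*(a) $ng^d\to0$ and $\tau\in\{1,2\}$. With the denominators left as KLH define them, $\widehat m_j^{\text{2-step}}(x_0)\to d-1$ in probability, although $m_j=0$.*

*(b) $d=2$, $g=n^{-1/4}$, and $\tau=1$.*

*(c) Condition (1.3) holds, $\tau=2$, and $\lambda/h^2\not\to0$.*

By (a), a lower bound on $g$ is needed, and the one in (1.3) is within a logarithm of the weakest possible. Part (a) also applies to every $g=o(h)$ when $d=2q+1=5$. The bandwidth in (b) is admissible for $\tau=2$, so the failure there is due to the trimming alone. By (c), the condition on $\lambda$ in Theorem 2(a) cannot be weakened. Since $\lambda/h^2$ has order $h^3/g^d$, part (c) applies to every bandwidth satisfying (1.3) when $d$ is 3 or 4.

KLH print (1.2) without the absolute value. Replacing $Y$ by $-Y$ shows that the two forms of their theorem are equivalent.

## 5. CONCLUDING REMARKS

KLH attribute the oracle property to the second step averaging away the pilot's random error. Theorem 2 confirms this under (1.3). What needs correction is their treatment of the bias. For their pilot the correction restricts the bandwidth and the dimension. With the count instrument, the published conclusion holds with the published trimming for all $d\le2q$. We have no positive result for $d=2q+1$, where (1.3) cannot be met.

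## APPENDIX: CONDITIONS AND PROOFS

Let $q\ge2$ be even. The following are the conditions of KLH, with the usual meaning of the order of a kernel made explicit and with A4 weakened.

**A1.** The kernel $k$ is symmetric and Lipschitz, and vanishes outside $[-1,1]$. Its moments $\mu_a=\int u^ak(u)\,du$ satisfy $\mu_0=1$, $\mu_1=\dots=\mu_{q-1}=0$, and $\mu_q\ne0$.

**A2.** Both $m$ and $p$ have continuous partial derivatives up to order $q$ on $\mathcal S$.

**A3.** The support $\mathcal S$ is a compact box, and $0<\inf_{\mathcal S}p\le\sup_{\mathcal S}p<\infty$.

**A4.** The function $\operatorname{var}(Y\mid X=x)$ is bounded.

Throughout, $n$ is large, $C$ is a constant that may change from line to line, and $|\cdot|$ is the maximum norm. When $\ell$ is fixed we write $x=(u,v)$ and $X_i=(U_i,V_i)$, with the $\ell$th coordinate first.

Each instrument is a fixed linear combination of ratios $A(x)/B(x)$, where $A(x)=n^{-1}\sum_i\phi(x,X_i)$, $B(x)=n^{-1}\sum_i\psi(x,X_i)$, and

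$$|\phi(x,X_i)|\le Cg^{1-d}\,1(|v-V_i|\le g),\qquad|\psi(x,X_i)|\le Cg^{-d}\,1(|x-X_i|\le g). \tag{A.1}$$

For $R_\delta$, these are the indicators of the tube and the cube divided by $\delta^{d-1}$ and $\delta^d$. Let $\bar A(x)=EA(x)$ and $\bar B(x)=EB(x)$. For the kernel instrument,

$$\bar A(x)=p_{-\ell}(v)\prod_{a\ne\ell}\alpha_a(x_a)+O(g),\qquad \bar B(x)=p(x)\prod_a\alpha_a(x_a)+O(g), \tag{A.2}$$

where $\alpha_a(x_a)$ is the integral of $k_g(x_a-\cdot)$ over the $a$th side of $\mathcal S$. It is bounded away from zero by (2.2). For the other two instruments, $\bar B=p+O(g)$. So we can fix $\eta>0$ with $\bar B\ge2\eta$ on $\mathcal S$. As agreed in Section 2, each ratio is read as $A/\max(B,\eta)$.

For a large constant $C_0$, call a design *regular* if:

- **(R1)** every box with all sides at least $g$ contains at most $C_0n$ times its volume of the design points;
- **(R2)** $B(X_r)\ge\eta$ for every $r$ and every denominator $B$;
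- **(R3)** $M^o$ is invertible and $|(M^o)^{-1}|\le C_0$.

**Lemma 1.** *Under A1–A3 and (1.3), with (2.2) for the kernel instrument, the probability that $\mathcal X^n$ is not regular decreases faster than any power of $n$. Hence, almost surely, $\mathcal X^n$ is regular for all large $n$.*

*Proof.* We use Bernstein's inequality three times. Tile $\mathbb R^d$ by cubes of side $g$. Each of the $O(n)$ cubes meeting $\mathcal S$ contains at most $2ng^d\sup p$ points, except with probability $e^{-ng^d/C}$. A box as in (R1) meets at most $3^dg^{-d}$ times its volume of these cubes. This gives (R1).

Given $X_r=x$, the variable $B(x)$ is a sum of independent terms of size $O(\lambda)$, with variance $O(\lambda)$ and mean $\bar B(x)+O(\lambda)$. It falls below $\eta$ with probability at most $e^{-ng^d/C}$. A union bound gives (R2).

Each entry of $M^o$ is within any fixed distance of its mean, except with probability $2e^{-nh/C}$. Also $EM^o\to p_j(x_0)(\mu_{a+b})_{0\le a,b<q}$, where $p_j$ is the $j$th marginal density. By A1 the moment matrix has determinant $\pm\mu_q^{q-1}\ne0$. This gives (R3). ∎

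### Proof of Theorem 1

Let $\bar w(x)=E\{\widehat w_\ell(X_1)\mid X_1=x\}$. We have $\int w_\ell\,m\,p\,dv=\gamma_\ell(u)$, and $k$ has order $q$. So for $t$ at distance at least $g$ from the endpoints,

$$b_\ell(t)=\int_{\mathcal S}k_g(t-u)\{\bar w(x)-w_\ell(x)\}\,m(x)p(x)\,dx+O(g^q). \tag{A.3}$$

The last term vanishes if $m$ is constant. It remains to estimate $\bar w-w_\ell$. All bounds below are uniform in $x$.

*Parts (a) and (b).* Put $\Delta_A=A-\bar A$ and $\Delta_B=B-\bar B$. The function $y\mapsto1/\max(y,\eta)$ is bounded and equals $1/y$ within distance $\eta$ of $\bar B$. Hence, for all values of $\Delta_A$ and $\Delta_B$,

$$\frac A{\max(B,\eta)}=\frac{\bar A}{\bar B}+\frac{\Delta_A}{\bar B}-\frac{\bar A\Delta_B}{\bar B^2}+O(\Delta_B^2+|\Delta_A\Delta_B|). \tag{A.4}$$

Given $X_1=x$, (A.1) shows that the mean and second moment are $O(\lambda)$ for $\Delta_B$ and $O(g\lambda)$ for $\Delta_A$. Thus $\bar w=\bar A/\bar B+O(\lambda)$.

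With boundary correction, Taylor's theorem gives $\bar A/\bar B=w_\ell+O(g^q)$ on all of $\mathcal S$, which proves (b). In (a), the integral (A.3) involves only $u$ at distance at least $g$ from the endpoints, where $\alpha_\ell(u)=1$. The same Taylor bound holds unless $v$ is within $g$ of the boundary. Those $v$ have measure $O(g)$, and for them (A.2) gives $\bar A/\bar B=w_\ell+O(g)$. This proves (a).

*Part (c).* Since $0\le R_\delta(X_1)\le n$, the bound used for (R2) shows that the floor $\eta$ changes $\bar w$ by less than any power of $n$. We may therefore omit it.

Fix $X_1=x$ and $\delta\in[g/q,g]$. Let $P_Q$ and $P_T$ be the probabilities of the cube and the tube, and let $\pi=P_Q/P_T$. Given that $N$ other points lie in the tube, the number $L$ of them in the cube is binomial $(N,\pi)$. The identity $\frac{N+1}{l+1}\binom Nl=\binom{N+1}{l+1}$ gives

$$E\left(\frac{N+1}{L+1}\ \Big|\ N\right)=\frac{1-(1-\pi)^{N+1}}\pi.$$

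Also $E(1-\pi)^N=(1-P_Q)^{n-1}\le e^{-ng^d/C}=o(g^q)$. Up to $o(g^q)$, the conditional mean of $R_\delta(x)$ is therefore

$$F(\delta)=\frac\delta\pi=\frac{\int_{[0,1]^d}p_{-\ell}\{(x+\delta Dy)_{-\ell}\}\,dy}{\int_{[0,1]^d}p(x+\delta Dy)\,dy},$$

where the diagonal sign matrix $D$ gives the orientation of the cube. By A2 and A3, the last expression has $q$ bounded derivatives in $\delta$ on a fixed interval $[0,\delta_0]$, and $F(0)=w_\ell(x)$. Its $q$th difference $\sum_{a=0}^q(-1)^a\binom qaF(ag/q)$ is thus $O(g^q)$. This says that $\bar w-w_\ell=O(g^q)$. ∎

### Proof of Theorem 2

We use the following consequence of Theorem 2 of Boucheron et al. (2005) and Jensen's inequality. Let $Z$ be a bounded function of independent variables $X_1,\dots,X_n$. Let $X_1',\dots,X_n'$ be an independent copy, and let a superscript $(i)$ mean that $X_i$ is replaced by $X_i'$. For $s\ge2$, with $\|\cdot\|_s$ the $L^s$ norm and $C_s$ depending only on $s$,

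$$\|Z-EZ\|_s^2\le C_s\Big\|\sum_{i=1}^n(Z-Z^{(i)})^2\Big\|_{s/2}. \tag{A.5}$$

Fix $\ell\ne j$ and put $\omega_r=(nh)^{-1}1(|X_{jr}-x_0|\le h)$. On a regular design, (R1) gives $|A|\le C$, hence $|\widehat w_\ell|\le C$, and also

$$\sum_r\omega_r\le C,\qquad\sup_t\sum_r\omega_r\,1(|U_r-t|\le2g)\le Cg. \tag{A.6}$$

Define the noise-free pilot and its centered version by

$$f(t)=\frac1n\sum_rk_g(t-U_r)\widehat w_\ell(X_r)m(X_r),\qquad e(t)=f(t)-Ef(t).$$

The next two lemmas assume the hypotheses of the theorem.

**Lemma 2.** *If the design is regular both before and after $X_i$ is replaced by $X_i'$, then for all $t$,*

$$|f(t)-f^{(i)}(t)|\le\frac Cn+\frac{C}{ng}J_i(t),\qquad J_i(t)=1(|t-U_i|\le2g)+1(|t-U_i'|\le2g).$$

*Proof.* The term $r=i$ changes by at most $CJ_i(t)/(ng)$. Any other term vanishes unless $|U_r-t|\le g$. In that case each ratio changes it by at most

$$\frac C{ng}\left\{|A-A^{(i)}|(X_r)+|B-B^{(i)}|(X_r)\right\}.$$

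By (A.1), both differences vanish unless $V_r$ is within $g$ of $V_i$ or $V_i'$. So by (R1) at most $Cng^d$ terms change. In each of them the first difference is at most $C/(ng^{d-1})$. The second is at most $CJ_i(t)/(ng^d)$, because it vanishes unless $U_r$ is within $g$ of $U_i$ or $U_i'$. Multiplying these bounds proves the lemma. ∎

**Lemma 3.** *Let $\kappa$ be a nonrandom function with $|\kappa(x)|\le Ch^{-1}1(|x_j-x_0|\le h)$. Then $Z=n^{-1}\sum_r\kappa(X_r)e(U_r)$ satisfies $\|Z\|_s=O(n^{-1/2})$ for every $s\ge2$.*

*Proof.* Because of the floor $\eta$, all variables below are bounded by a fixed power of $n$. By Lemma 1, we may apply (R1) and Lemma 2 as if the sample, its copy, and the $n$ modified samples were all regular. The exceptional event adds $O(n^{-2})$ to each norm or expectation. Constants may depend on $s$.

By (R1), $\sum_iJ_i(t)\le Cng$. Lemma 2 then gives $\sum_i\{f(t)-f^{(i)}(t)\}^2\le C/(ng)$, so (A.5) yields $\sup_t\|e(t)\|_s\le C(ng)^{-1/2}$.

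The function $e^{(1)}$ has the same law as $e$, has mean zero, and is independent of $X_1$. It differs from $e$ by at most $C/(ng)$. Since $E|\kappa(X_1)|\le C$, it follows that

$$\|e(U_1)\|_s\le\frac C{\sqrt{ng}},\qquad|EZ|=\left|E\left[\kappa(X_1)(e-e^{(1)})(U_1)\right]\right|\le\frac C{ng}. \tag{A.7}$$

Next,

$$Z-Z^{(1)}=\frac1n\sum_{r\ge2}\kappa(X_r)(f-f^{(1)})(U_r)+\frac1n\kappa(X_1)e(U_1)-\frac1n\kappa(X_1')e^{(1)}(U_1').$$

The first term is $O(1/n)$ by Lemma 2 and (A.6). The other two have equal $L^s$ norms, at most $C/(nh\sqrt{ng})$ by (A.7). Now $ng\ge n^{1/2}$, because $ng^2\ge ng^d\ge1$, and $h\ge a_0n^{-1/5}$. Hence $\|Z-Z^{(1)}\|_s\le C/n$ and $|EZ|\le Cn^{-1/2}$. By (A.5), symmetry, and the triangle inequality,

$$\|Z-EZ\|_s^2\le Cn\|Z-Z^{(1)}\|_s^2\le C/n.\qquad∎$$

We return to the theorem. Since $(nh)^{-1}$ is a constant multiple of $h^{2q}$, any sequence with $\|Z\|_s=O(n^{-1/2})$ has $\Pr(|Z|>\epsilon h^q)=O(h^{s/2})$. If this holds for all $s$, then $Z=o(h^q)$ almost surely by the Borel–Cantelli lemma.

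By Lemma 1 we may take the design to be regular. At most $Cng$ points are then trimmed, so $|M-M^o|\le Cg/h\to0$. With (R3) and (3.1), this gives

$$|M^{-1}|\le C,\qquad|W_i|+|W_i^o|\le C\omega_i,\qquad\sum_i|W_i-W_i^o|\le Cg/h. \tag{A.8}$$

Both sets of weights reproduce polynomials of degree less than $q$, and in particular sum to one. Restoring the subscript $\ell$, we have $Ef_\ell=\gamma_\ell+b_\ell$. The quantity in braces in (3.2) therefore equals

$$\sum_i(W_i-W_i^o)\{m_j(X_{ji})+\varepsilon_i\}+(d-2)(\overline Y-c)-\sum_{\ell\ne j}\sum_iW_i(\widehat\gamma_\ell-f_\ell)(X_{\ell i})-\sum_{\ell\ne j}\sum_iW_ie_\ell(X_{\ell i}).$$

Each of these four terms has conditional second moment $o(h^{2q})$ almost surely.

1. In the first, subtract from $m_j$ its Taylor polynomial of degree $q-1$ at $x_0$. By (A.8), the conditional mean is $O(h^qg/h)$ and the conditional variance is $O\{(nh)^{-1}g/h\}$.

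2. The second has conditional variance $O(1/n)$. Its conditional mean has every $L^s$ norm $O(n^{-1/2})$ by (A.5), and so is $o(h^q)$ almost surely.

3. The $\ell$th part of the third is
$$\frac1n\sum_r\Big\{\sum_iW_ik_g(U_i-U_r)\Big\}\widehat w_\ell(X_r)\varepsilon_r.$$
The inner sum is bounded, by (A.6) and (A.8). The conditional second moment is thus $O(1/n)$.

4. The $\ell$th part of the fourth depends only on the design. By (3.1), it is the first row of $M^{-1}$ times a vector of $q$ variables of the form in Lemma 3. It is therefore $o(h^q)$ almost surely.

This proves (3.2). The equivalence follows from Chebyshev's inequality, because $\beta_n$ is a function of $\mathcal X^n$. Finally, $\sum_i|W_i|\le C$ and $W_i=0$ at trimmed points, so Theorem 1 gives (a), (b), and (c). ∎

### Proof of Theorem 3

For any $g\to0$, Bernstein's inequality gives $M\to\operatorname{diag}(1,1/6)$ almost surely, and likewise for $M^o$. Thus, uniformly in $i$,

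$$W_i=\{1+o(1)\}\,n^{-1}k_h(X_{ji}-1/2)I_i\ge0. \tag{A.9}$$

*(a)* The contribution of $X_r$ to its own density estimate gives $\widehat p(X_r)\ge1/(ng^d)$. Hence

$$|\widehat\gamma_\ell(U_1)|\le ng^d\cdot\frac1n\sum_rk_g(U_1-U_r)\,\widehat p_{-\ell}(V_r)\,|Y_r|.$$

Given $X_1$, the three factors in each summand are independent. Separating the diagonal terms, we get

$$E\{|\widehat\gamma_\ell(U_1)|\mid X_1\}\le Cng^d\Big(1+\frac1{ng}\Big)\Big(1+\frac1{ng^{d-1}}\Big)\to0.$$

By (A.9) and Markov's inequality, $\sum_iW_i\widehat\gamma_\ell(U_i)\to0$ in probability. Both $\sum_iW_iY_i$ and $\overline Y$ tend to 1 in probability. So the two-step estimator tends to $d-1$, while the oracle estimator $\sum_iW_i^o\varepsilon_i$ tends to 0.

*(b)* In this model $w_\ell=1$, and $\bar A/\bar B=1/\alpha_\ell(u)\ge1$ exactly. By (A.3) and (A.4), for $g\le t\le1-g$,

$$b_\ell(t)=\int k_g(t-u)\{1/\alpha_\ell(u)-1\}\,du+O(n^{-1/2}).$$

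The integrand is nonnegative. If $t\in[g,5g/4]$ and $u\in[g/2,3g/4]$, then $k_g(t-u)\ge1/(4g)$ and $1-\alpha_\ell(u)\ge1/32$. For such $t$ the integral is at least $1/512$.

By (A.9) and Bernstein's inequality, almost surely the points with $U_i\in[g,5g/4]$ eventually carry total weight at least $g/8$. Thus $\beta_n\ge n^{-1/4}/C$ eventually, whereas $h^2$ has order $n^{-2/5}$. By Theorem 2, (1.2) fails.

*(c)* Let $x$ be at distance at least $g$ from the boundary, so that $\bar A=\bar B=1$. Carrying (A.4) one order further gives

$$\frac A{\max(B,\eta)}=1+\Delta_A-\Delta_B+\Delta_B^2+O(|\Delta_B|^3+|\Delta_A\Delta_B|).$$

Condition on $X_1=x$. Since $k(0)=1$ and $\int k^2=2/3$, we have $E\Delta_B\sim\lambda$ and $E\Delta_B^2\sim(2/3)^d\lambda$. The summands of $\Delta_B$ are independent and of size $O(\lambda)$, so $E\Delta_B^4=O(\lambda^2)$ and $E|\Delta_B|^3=O(\lambda^{3/2})$. Also $E\Delta_A=O(g\lambda)$ and $E|\Delta_A\Delta_B|=O(g^{1/2}\lambda)$. Hence, uniformly in such $x$,

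$$\bar w(x)-1=\{(2/3)^d-1+o(1)\}\lambda.$$

When $\tau=2$, the remaining points in the integral (A.3) have $v$ within $g$ of the boundary. They still have $\bar A=\bar B$, so they contribute $O(g\lambda)$. The weights are nonnegative and sum to one, and we conclude that

$$\beta_n=(d-1)\{(2/3)^d-1+o(1)\}\lambda\quad\text{almost surely.}$$

This is not $o(h^2)$, so (1.2) fails by Theorem 2. ∎
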